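\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Hp}{\mathbb H}
\newcommand{\e}{\varepsilon}
\newcommand{\db}{\bar\partial}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\step}[2]{\par\medskip\noindent\textit{Step #1: #2.}\ }
\newcommand{\topic}[1]{\par\medskip\noindent\textit{#1}\quad}

\title{A sharp conformal law for the steering time of single-input ensembles
with simple eigenvalues or one varying characteristic coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how accurately a parameter-dependent
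single-input linear system can be steered in $T$ time steps. The parameter
ranges over an interval and the coefficients need only be continuous. We
assume the standard sufficient conditions for uniform ensemble reachability:
each system is reachable, distinct parameters have disjoint spectra, and either
the eigenvalues are simple or only the constant term of the characteristic
polynomial varies. For targets with a modulus of continuity $\omega$ that the
coefficients also have, the optimal worst-case error is of order
$\omega(\rho(1/T))$. Here $\rho(t)$ is the supremum of the lengths of the
parameter intervals that cut a quadrilateral of conformal modulus at most one
out of the level-$t$ Green neighbourhood of a spectral arc. This order is
attained by inputs that depend linearly on finitely many samples of the target.
The core of the proof is a two-sided form of Walsh's approximation theorem,
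with absolute constants, for every parametrized Jordan arc. On a fixed interval
of continuous time, the same quantity governs inputs with $N$ equal steps and
inputs of size $N^N$.
\end{abstract}

\section{Introduction}

In ensemble control, one input signal has to drive a whole family of systems.
We study the single-input families
\begin{align}
x_{t+1}(\theta)&=A(\theta)x_t(\theta)+b(\theta)u_t,\label{eq:disc}\\
\tfrac{\partial}{\partial t}x(t,\theta)&=A(\theta)x(t,\theta)+b(\theta)u(t),
\label{eq:cont}
\end{align}
where $A(\theta)\in\C^{n\times n}$ and $b(\theta)\in\C^n$ are continuous in
$\theta$. The parameter set is a Jordan arc, which we identify with $[0,1]$ by
a fixed homeomorphism. The initial state is zero, and the input is complex and
does not depend on $\theta$. We write $\varphi(T,u)$ for the state at time $T$,
viewed as a function of $\theta$. The pair $(A,b)$ is \emph{uniformly ensemble
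reachable} if these functions are dense in $C([0,1],\C^n)$.

Conditions for this property were obtained in \cite{HS,LQ,DS}. Its enforcement
by feedback is studied in \cite{SW}, and a moment method for computing
continuous-time inputs is given in \cite{NCZL}. The work closest to ours is
that of Sch\"onlein \cite{S}. It starts from the identity
\begin{equation}\label{eq:poly}
\varphi(T,u)=p(A)b,\qquad p(z)=u_0z^{T-1}+\dots+u_{T-1},
\end{equation}
for \eqref{eq:disc}, and constructs inputs by polynomial approximation under
either of the two sufficient conditions (S1), (S2) of \cite{DS}, which we
recall in Section~\ref{sec:disc}. For real spectral arcs and targets that are
Lipschitz in the spectral variable, the error is $O(\sqrt{\log T/T})$. For
complex arcs the construction assumes $C^2$ regularity and leaves the size of
$T$ implicit. No lower bounds are given, and continuous time is treated only
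under (S2).

Approximation on arcs goes back to Walsh \cite{W} and Mergelyan \cite{M}.
Newman and Raymon \cite{NR,N} studied the arcs on which Jackson's estimate
holds, and Anderson, Hinkkanen and Lesley \cite{AHL} related such estimates to
the H\"older continuity of the exterior conformal map. See \cite{An06} for a
survey of later work. These theorems measure smoothness in the Euclidean
distance. The target of an ensemble, however, is regular as a function of
$\theta$, while an eigenvalue $\lambda(\theta)$ may be any injective continuous
function. Passing to the Euclidean modulus of continuity of
$f\circ\lambda^{-1}$ loses the order even for $\lambda(\theta)=\theta^2$. For
Lipschitz $f$ it gives $T^{-1/2}$, whereas the true order is $T^{-1}$.

\topic{Problem statement}
A \emph{modulus of continuity} is a continuous, concave, nondecreasing function
$\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. Put
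\[
\|f\|_\omega=\|f\|_\infty+\sup_{\theta\ne\theta'}
\frac{\|f(\theta)-f(\theta')\|}{\omega(|\theta-\theta'|)} .
\]
We assume that $\|A\|_\omega$ and $\|b\|_\omega$ are finite. Every continuous
pair, together with any given continuous target, has finite norm for some
$\omega$. We want to find the order of
\[
E_T=\sup_{\|f\|_\omega\le1}\ \inf_{u\in\C^T}\|\varphi(T,u)-f\|_\infty
\]
for \eqref{eq:disc}, and to construct inputs that attain it.

\topic{Novelty and main contribution}
We solve this problem for every pair covered by (S1) or (S2), with no
smoothness assumption. Such a pair has one or several parametrized
\emph{spectral arcs}. Under (S2) they are the eigenvalue curves, and under (S1)
there is one, traced by the varying coefficient.

Thicken a spectral arc to the region where its Green function is less than $t$.
The field lines that land at the two ends of a parameter interval $J$ cut a
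quadrilateral out of this region. Let $R_t(J)$ be its conformal modulus, that
is, its electrical resistance from one end to the other. Let $\rho(t)$ be the
supremum of the lengths of the intervals $J$ with $R_t(J)\le1$, taken over all
spectral arcs. Our main result, Theorem~\ref{thm:disc}, states that
\[
E_T\asymp\omega\bigl(\rho(1/T)\bigr).
\]
Thus the time needed to resolve parameter differences of size $\e$ is the
reciprocal of the Green level at which all intervals of length $\e$ acquire
resistance one. The upper bound is attained by a linear method that does not
depend on $\omega$. For Lipschitz data we deduce a necessary and sufficient
condition for the fastest possible order $1/T$. We also obtain matching bounds
in continuous time, under (S1) as well as (S2).

The underlying approximation result is Theorem~\ref{thm:walsh}. It holds with
absolute constants for every Jordan arc and every parametrization, so the arc
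may have cusps, spirals or positive area.

\topic{Organization}
Section~\ref{sec:approx} defines $\rho$, proves the approximation theorems and
evaluates $\rho$ in several cases. Sections~\ref{sec:disc} and~\ref{sec:cont}
treat discrete and continuous time. Section~\ref{sec:comments} discusses the
scope of the results.

\topic{Notations}
The letters $c,C$ denote positive constants that may change from line to line,
and $X\asymp Y$ means $cY\le X\le CY$. The constants are absolute in
Sections~\ref{sec:quad}--\ref{sec:walsh}. Afterwards they may depend on the arc
or the pair, and on $\omega$. We write $|J|$ for the length of an interval,
$\|F\|_E=\sup_E|F|$, $d\sigma$ for area measure and
$\db=\partial/\partial\bar z$. The space of bounded holomorphic functions on
$G$ is $H^\infty(G)$. By concavity, $\omega(kx)\le k\omega(x)$ for $k\ge1$.

We use the comparison principle, the serial rule and the quasiconformal
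quasi-invariance of extremal length \cite{Ah66,Ah73}. We also use
\emph{Bernstein's lemma} \cite[Theorem~5.5.7]{Ra}: if $E$ is compact and
nonpolar and $g$ is its Green function with pole at infinity, then
$|p|\le\|p\|_E\,e^{g\deg p}$ for every polynomial $p$.

\section{Approximation on parametrized arcs}\label{sec:approx}

Throughout this section, $\lambda\colon[0,1]\to\C$ is continuous and injective
and $K=\lambda([0,1])$.

\subsection{The quadrilaterals of an arc}\label{sec:quad}

Let $\psi$ map $\{|w|>1\}$ conformally onto $\C\setminus K$, with
$\psi(\infty)=\infty$, and put $\Psi(\xi)=\psi(e^\xi)$. The map $\Psi$ extends
continuously to $\re\xi\ge0$. Modulo $2\pi i$, each endpoint of $K$ has one
preimage and every other point of $K$ has two
\cite[Theorem~2.1, Proposition~2.5]{Po}. Hence there are continuous functions
$y_+,y_-\colon[0,1]\to\R$, strictly increasing and strictly decreasing
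respectively, with
\[
\Psi(iy_\pm(\theta))=\lambda(\theta),\qquad y_+(0)=y_-(0),\qquad
y_+(1)=y_-(1)+2\pi .
\]
The numbers $|y_\pm(J)|/2\pi$ are the harmonic measures at infinity of the two
sides of $\lambda(J)$. Define $g$ and $\vartheta$ on $\C$ by
\[
g\bigl(\Psi(\tau+iy)\bigr)=\tau,\qquad
\vartheta\bigl(\Psi(\tau+iy_\pm(\theta))\bigr)=\theta\qquad(\tau\ge0).
\]
Both are continuous, because $\Psi$ induces a proper map of a closed
half-cylinder onto $\C$. The function $g$ is the Green function of $K$ and is
subharmonic on $\C$. The function $\vartheta$ extends $\lambda^{-1}$ and is
constant along field lines.

The set $G_t=\{g<t\}$ is a Jordan domain. For $0<\theta<1$, the set
$\Gamma_\theta=\{\vartheta=\theta\}$ consists of $\lambda(\theta)$ and the two
field lines that land there. Its part in $G_t$ is a crosscut, which divides
$G_t$ into the components $\{\vartheta<\theta\}$ and $\{\vartheta>\theta\}$.
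So, for $J=[\theta_1,\theta_2]\subset(0,1)$ with $\theta_1<\theta_2$, the set
\[
Q_t(J)=\{z\in G_t:\ \theta_1<\vartheta(z)<\theta_2\}
\]
is a Jordan quadrilateral. There is a unique number $R_t(J)$ for which $Q_t(J)$
can be mapped conformally onto the rectangle $(0,R_t(J))\times(0,1)$ with the
two crosscuts going to the vertical sides. It is the extremal distance between
the crosscuts, and $1/R_t(J)$ is the extremal distance between the other two
sides. We define
\begin{equation}\label{eq:rho}
\rho(t)=\rho_\lambda(t)=\sup\{|J|:\ J\subset(0,1),\ R_t(J)\le1\}.
\end{equation}

\begin{lemma}\label{lem:R}
\begin{enumerate}
\item[(a)] If $J$ is cut into $J_1,\dots,J_k$, then $R_t(J)\ge\sum_iR_t(J_i)$.
\item[(b)] If $t\le t'$, then $\frac t{t'}R_t(J)\le R_{t'}(J)\le R_t(J)$.
Moreover, $R_t(J)\to\infty$ as $t\to0$.
\item[(c)] $R_t(J)\le|y_\pm(J)|/t$ for both signs.
\item[(d)] The function $\rho$ is nondecreasing and tends to $0$ as $t\to0$. It
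satisfies $\rho(kt)\le k\rho(t)$ for $k\in\N$, and $\rho(t)\ge t/10$ for
$t\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the serial rule. For (c), keep only the curves
$\Psi(\tau+iy_\pm(J))$, $0<\tau<t$, for one choice of sign.

In (b), the inequality $R_{t'}\le R_t$ is the comparison principle. For
$0<\eta<t$, let $\alpha$ be the identity on $[0,\eta]$ and affine on
$[\eta,t]$, with $\alpha(t)=t'$. The map
$\Psi(\tau+iy)\mapsto\Psi(\alpha(\tau)+iy)$ is the identity near $K$. It is
quasiconformal with dilatation $(t'-\eta)/(t-\eta)$ and carries $Q_t(J)$ onto
$Q_{t'}(J)$. Letting $\eta\to0$ gives the other inequality.

Next let $\theta$ be the midpoint of $J$. Every curve joining the two crosscuts
meets $\Gamma_\theta\cap G_t$, and this set shrinks to $\lambda(\theta)$ as
$t\to0$. The set $\Gamma_{\theta_1}$ has positive distance from
$\lambda(\theta)$. All these curves therefore cross an annulus whose modulus
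tends to infinity, so $R_t(J)\to\infty$.

In (d), monotonicity follows from (b). If $|J|>k\rho(t)$, cutting $J$ into $k$
equal parts gives $R_t(J)>k$, and hence $R_{kt}(J)>1$. This proves
$\rho(kt)\le k\rho(t)$. Now divide $[0,1]$ into $k\ge3$ equal intervals. For
small $t$, the $k-2$ inner ones all have $R_t>1$, so $\rho(t)\le2/k$. If
instead $t\le1$ is given and $k=\lceil2\pi/t\rceil+2\le10/t$, then one inner
interval has $|y_+(J)|\le t$. By (c), $\rho(t)\ge1/k$.
\end{proof}

\subsection{A Runge estimate}\label{sec:runge}

We need to pass from functions in $H^\infty(G_t)$ to polynomials of degree
about $1/t$ with no loss. On general continua the Faber operator can be
unbounded \cite{Ga}, and the estimate by Dzyadyk kernels in \cite{An17} loses a
logarithm. We use Jones's solution formula for the $\db$-equation \cite{J}
instead, and remove the cut-off error by a Neumann series.

\begin{theorem}\label{thm:runge}
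There are absolute constants $M\in\N$ and $C$ with the following property. For
every integer $N\ge2M$ there is a linear map $\mathcal P_N$ from
$H^\infty(G_{3M/N})$ to the polynomials of degree less than $2N$ such that
\[
\|F-\mathcal P_NF\|_K\le Ce^{-Nt}\|F\|_{G_t}
\qquad\text{for all }t\ge3M/N\text{ and }F\in H^\infty(G_t).
\]
\end{theorem}

\begin{proof}
Let $0<s\le\frac12$ and $N\in\N$. Their relation is fixed in Step~3. Let $X$ be
the Banach space of bounded measurable functions $\gamma$ that vanish outside
the band $\{s\le g\le2s\}$, with norm
\[
\|\gamma\|_X=\operatorname{ess\,sup}\ s|\gamma|/|\nabla g| .
\]
Fix a smooth function $\chi\colon\R\to[0,1]$ with $|\chi'|\le2$ that equals $0$
near $(-\infty,1]$ and $1$ near $[2,\infty)$. Put $\chi_1=\chi(g/s)$ and
$\chi_2=1-\chi(g/s-2)$. Then $|\db\chi_j|\le|\nabla g|/s$. All $\db$-equations
below hold in the sense of distributions.

\step{1}{The band seen from inside}
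Let $\Theta$ map the upper half-plane $\Hp$ conformally onto $G_{4s}$. Put
$q=g\circ\Theta/s$ and $m=|\nabla q|\,\mathbf 1_{\{1\le q\le2\}}$. We claim that
\begin{equation}\label{eq:band}
\tfrac18\le m(\zeta)\im\zeta\le C\quad\text{if }1\le q(\zeta)\le2,
\qquad
\int_\Hp\frac{\im\zeta}{|\zeta-\bar w|^2}\,m(w)\,d\sigma(w)\le64\pi
\quad\text{if }\zeta\in\Hp .
\end{equation}

Write $z=\Theta(\zeta)=\Psi(\xi)$ with $s\le\re\xi\le2s$, so that
$m(\zeta)=|\Theta'(\zeta)|/(s|\Psi'(\xi)|)$. By Koebe's one-quarter theorem,
$G_{4s}$ contains the disc of radius $s|\Psi'(\xi)|/4$ about $z$. Schwarz's
lemma for $\Theta^{-1}$ on this disc gives $m(\zeta)\im\zeta\ge\frac18$.

Put $\xi'=4s+i\im\xi$. The map $\Psi$ is univalent on the disc of radius $4s$
about $\xi'$, and $|\xi-\xi'|\le3s$. Koebe's theorems give
\[
|\Theta'(\zeta)|\im\zeta\le4\operatorname{dist}(z,\partial G_{4s})
\le4|\Psi(\xi)-\Psi(\xi')|\le Cs|\Psi'(\xi)| .
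\]
This proves the first claim.

The Green function of $\Hp$ satisfies
\[
g_\Hp(\zeta,w)=-\tfrac12\log\Bigl(1-\frac{4\im\zeta\,\im w}{|\zeta-\bar w|^2}\Bigr)
\ge\frac{2\im\zeta\,\im w}{|\zeta-\bar w|^2}.
\]
Since $m(w)\le8m(w)^2\im w$, the integral in \eqref{eq:band} is at most
$4\int g_\Hp(\zeta,\cdot)\,m^2\,d\sigma$. The function $q^2$ is subharmonic,
lies between $0$ and $16$, and satisfies $\Delta q^2\ge2m^2$. Its Riesz
decomposition gives $\int g_\Hp(\zeta,\cdot)\,\Delta q^2\le32\pi$. The second
claim follows.

\step{2}{A bounded solution inside}
The formula in this step and its estimate are those of Jones \cite{J}. For
$x,\zeta\in\Hp$ let
\[
a(x,\zeta)=\frac1{128\pi}\int_{\im w\le\im\zeta}\frac{i}{x-\bar w}\,m(w)\,d\sigma(w).
\]
We have $\re\frac i{x-\bar w}=(\im x+\im w)/|x-\bar w|^2$. Thus
$\re a(x,\zeta)\ge0$, and $\re a(\zeta,\zeta)\le1$ by \eqref{eq:band}.

Let $\|\gamma\|_X\le1$ and
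$\hat\gamma=(\gamma\circ\Theta)\overline{\Theta'}$, so that
$|\hat\gamma|\le m$. Define $v_1$ on $G_{4s}$ by
\[
v_1(\Theta(x))=\frac1\pi\int_\Hp\frac{2i\im\zeta}{x-\bar\zeta}\,
e^{a(\zeta,\zeta)-a(x,\zeta)}\,\frac{\hat\gamma(\zeta)}{x-\zeta}\,d\sigma(\zeta).
\]
The factor multiplying $\hat\gamma(\zeta)/(x-\zeta)$ is holomorphic in $x$,
equals $1$ at $x=\zeta$, and has modulus at most $2e$. Hence $v_1$ is
continuous and $\db v_1=\gamma$.

On the disc $|\zeta-x|\le\frac12\im x$ we have $m(\zeta)\le C/\im x$, so this
disc contributes at most $C$ to the integral. Outside it,
$|x-\bar\zeta|\le5|x-\zeta|$. With
$d\nu(w)=\im w\,|x-\bar w|^{-2}m(w)\,d\sigma(w)$, the remaining contribution is
at most
\[
C\int\exp\Bigl(-\frac{\nu\{\im w\le\im\zeta\}}{128\pi}\Bigr)\,d\nu(\zeta)
\le C\int_0^\infty e^{-r/128\pi}\,dr .
\]
Therefore $|v_1|\le C$ on $G_{4s}$.

\step{3}{Correction outside}
Put $\beta=v_1\db\chi_2$ and $\hat\beta=(\beta\circ\Psi)\overline{\Psi'}$. The
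function $\hat\beta$ is $2\pi i$-periodic, is supported in the strip
$3s\le\re\eta\le4s$, and satisfies $|\hat\beta|\le C/s$. Define $v_2$ on
$\C\setminus K$ by
\[
v_2(\Psi(\xi))=\frac1\pi\int_{3s\le\re\eta\le4s}
\frac{5s\,e^{N(\xi-\eta)}}{\xi-\eta+5s}\,\frac{\hat\beta(\eta)}{\xi-\eta}\,d\sigma(\eta),
\qquad\re\xi>0 .
\]
Here $|\xi-\eta+5s|\ge\max\{s,|\im(\xi-\eta)|\}$, so the integral of
$|\xi-\eta+5s|^{-1}|\xi-\eta|^{-1}$ over the strip is at most $C$. The right
side is periodic in $\xi$. Hence $v_2$ is well defined and continuous, and
\[
\db v_2=\beta,\qquad|v_2|\le Ce^{N(g-3s)} .
\]

Set $\mathcal S\gamma=\chi_2v_1-\chi_1v_2$ on $\C$, and
$\mathcal L\gamma=v_2\db\chi_1$. Both depend linearly on $\gamma$. Since
$\chi_2=1$ on the support of $\gamma$ and $\chi_1=1$ on the support of $\beta$,
\[
\db\mathcal S\gamma=\gamma-\mathcal L\gamma,\qquad
\|\mathcal L\gamma\|_X\le C_0e^{-Ns}\|\gamma\|_X ,
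\]
with an absolute constant $C_0$. Choose $M\in\N$ with $C_0e^{-M}\le\frac12$. For
$N\ge2M$ take $s=M/N$. Then $v=\mathcal S\sum_{j\ge0}\mathcal L^j\gamma$ is
continuous on $\C$ and satisfies
\begin{equation}\label{eq:v}
\db v=\gamma,\qquad\|v\|_K\le C\|\gamma\|_X,\qquad v(z)=O(|z|^N)\quad(z\to\infty).
\end{equation}

\step{4}{The polynomial}
Let $t\ge3s$ and $F\in H^\infty(G_t)$. Expand
$F(\Psi(\xi))=\sum_{k\in\mathbb Z}c_ke^{k\xi}$ for $0<\re\xi<t$, and form the
de la Vall\'ee Poussin remainder
\[
F_+(\Psi(\xi))=\sum_{k>N}\min\Bigl\{1,\frac{k-N}N\Bigr\}c_ke^{k\xi}.
\]
For $\re\xi<t'<t$, this is the mean over $y\in[0,2\pi]$ of
$F(\Psi(t'+iy))\,\kappa(e^{\xi-t'-iy})$, where
\[
\kappa(w)=\frac{w^{N+1}(1-w^N)}{N(1-w)^2}.
\]
The mean of $|\kappa|$ on the circle $|w|=e^{-d}$ is at most
$e^{-Nd}/(N\sinh d)$. Let $t'\to t$ and use $N(t-2s)\ge M\ge1$. We obtain
$|F_+|\le e^{2M}e^{-Nt}\|F\|_{G_t}$ on the band. So $\gamma=F_+\db\chi_1$
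satisfies $\|\gamma\|_X\le Ce^{-Nt}\|F\|_{G_t}$.

The function $Y=F-F_+$ extends holomorphically to $\C\setminus K$ and is
$O(|z|^{2N-1})$ at infinity. With $v$ as in \eqref{eq:v}, define
\[
\mathcal P_NF=(1-\chi_1)F+\chi_1Y+v .
\]
This definition is linear in $F$ and does not involve $t$. We have
$\db\mathcal P_NF=(Y-F)\db\chi_1+\gamma=0$. Thus $\mathcal P_NF$ is entire, and
by its growth it is a polynomial of degree less than $2N$. On $K$ we have
$\mathcal P_NF-F=v$, and the estimate follows from \eqref{eq:v}.
\end{proof}

\subsection{A two-sided form of Walsh's theorem}\label{sec:walsh}

Let $\mathcal H_\omega$ be the set of functions $h\colon[0,1]\to\C$ with
$\|h\|_\infty\le\omega(1)$ and
$|h(\theta)-h(\theta')|\le\omega(|\theta-\theta'|)$.

\begin{theorem}\label{thm:walsh}
There are absolute constants $c,C>0$ such that, for every continuous injective
$\lambda\colon[0,1]\to\C$, every modulus of continuity $\omega$ and every
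$T\in\N$,
\[
c\,\omega\bigl(\rho_\lambda(1/T)\bigr)\le
\sup_{h\in\mathcal H_\omega}\ \inf_{\deg p<T}\|p\circ\lambda-h\|_\infty
\le C\,\omega\bigl(\rho_\lambda(1/T)\bigr).
\]
The upper bound is attained by a linear map $h\mapsto p$ that depends only on
$\lambda$ and $T$. It uses the values of $h$ at no more than
$1/\rho_\lambda(1/T)$ equidistant points.
\end{theorem}

\begin{proof}
Steps 1--3 prove the upper bound and Steps 4--6 the lower bound.

\step{1}{Straightening the level domain}
Let $\Lambda$ map $G_t$ conformally onto the strip
$\Sigma=\{|\im w|<\frac12\}$, sending the boundary points with $\vartheta=0$ and
$\vartheta=1$ to $-\infty$ and $+\infty$. Each crosscut $\Gamma_\theta\cap G_t$
becomes a curve joining the two edges of $\Sigma$, with $\{\vartheta<\theta\}$
on its left. We need the following variant of the Ahlfors distortion theorem
\cite[Chapter~4]{Ah73}:
\begin{equation}\label{eq:gap}
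R_t([\theta,\theta'])>3\quad\Longrightarrow\quad
\re\Lambda(z')\ge\re\Lambda(z)+1
\quad(z\in\Gamma_\theta\cap G_t,\ z'\in\Gamma_{\theta'}\cap G_t).
\end{equation}

To prove it, put $x=\re\Lambda(z)$ and suppose that $\re\Lambda(z')<x+1$. Take
any curve in $\Lambda(Q_t([\theta,\theta']))$ that joins the two edges of
$\Sigma$. It separates $\Lambda(z)$ from $+\infty$ and $\Lambda(z')$ from
$-\infty$. So it has a point with $\re w\ge x$ and a point with $\re w<x+1$,
and hence it meets $\{x\le\re w\le x+1\}$. Its length inside the rectangle
$\Sigma\cap\{x-1\le\re w\le x+2\}$ is then at least $1$, whether or not it
leaves that rectangle. The rectangle has area $3$. Therefore
$1/R_t([\theta,\theta'])\ge\frac13$, which proves \eqref{eq:gap}.

\step{2}{A holomorphic approximant}
Let $h\in\mathcal H_\omega$. For each $t>0$ we construct
$F_t\in H^\infty(G_t)$ with
\begin{equation}\label{eq:Ft}
\|F_t-h\circ\vartheta\|_{G_t}\le40\,\omega(\rho(t)).
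\end{equation}
If $\rho(t)\ge\frac1{12}$, take $F_t=h(0)$. Otherwise put
$k=\lfloor1/(4\rho(t))\rfloor$, $\theta_j=j/k$ and
$x_j=\re\Lambda(\lambda(\theta_j))$, and define
\begin{equation}\label{eq:formula}
F_t(z)=h(0)+\sum_{j=1}^{k-1}\frac{h(\theta_j)-h(\theta_{j-1})}{1+e^{x_j-\Lambda(z)}} .
\end{equation}

We have $4\rho(t)\le1/k\le8\rho(t)$. By Lemma~\ref{lem:R}(a), every inner
interval $[\theta_j,\theta_{j+1}]$ has $R_t>3$, so \eqref{eq:gap} applies to
it. Let $z\in G_t$ with $\theta_i\le\vartheta(z)\le\theta_{i+1}$. A point of
$\Sigma$ to the right of a crosscut has real part at least the infimum of
$\re w$ on that crosscut, and similarly on the left. Hence
\[
\re\Lambda(z)-x_j\ge i-j\quad(j<i),\qquad
x_j-\re\Lambda(z)\ge j-i-1\quad(j>i+1).
\]
On $\Sigma$, the function $S(w)=1/(1+e^{-w})$ satisfies
$|S(w)|\le\min\{1,e^{\re w}\}$ and $|1-S(w)|\le\min\{1,e^{-\re w}\}$. It
follows that
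\[
|F_t(z)-h(\theta_i)|\le2\,\omega(1/k)\sum_{l\ge0}e^{-l}\le4\,\omega(1/k).
\]
Since $|h(\vartheta(z))-h(\theta_i)|\le\omega(1/k)$, this proves \eqref{eq:Ft}.

\step{3}{The polynomial}
If $T<4M$, take $p=h(0)$. This is sufficient because $\rho(1/T)\ge1/(40M)$.
Otherwise put $N=\lfloor T/2\rfloor$ and $t_j=2^j\cdot3M/N$, and take
\[
p=\mathcal P_NF_{t_0}.
\]
By \eqref{eq:Ft} and Lemma~\ref{lem:R}(d),
\[
\|F_{t_j}-F_{t_{j+1}}\|_{G_{t_j}}\le160\cdot2^j\,\omega(\rho(t_0)),\qquad
\|F_{t_l}\|_{G_{t_l}}\le41\,\omega(1).
\]
Apply Theorem~\ref{thm:runge} to each term of
$F_{t_0}=\sum_{j<l}(F_{t_j}-F_{t_{j+1}})+F_{t_l}$ and let $l\to\infty$. We get
\[
\|F_{t_0}-p\|_K\le C\sum_{j\ge0}2^je^{-3M2^j}\omega(\rho(t_0))
\le C\omega(\rho(t_0)).
\]
Since $1/T\le t_0\le9M/T$, the upper bound and the count of sample points
follow from \eqref{eq:Ft}, \eqref{eq:formula} and Lemma~\ref{lem:R}(d).

\step{4}{Comparison with Poisson integrals}
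Put $\delta=10^{-4}$ and $t=\delta/T$. Let $J=[\theta_1,\theta_2]\subset(0,1)$
satisfy $R_t(J)\le1$, and put $\ell=|J|/3$. We use three test functions. The
first two are
\[
h_0(\theta)=\max\{0,1-\theta/\ell\},\qquad h_1(\theta)=h_0(1-\theta).
\]
The third, $h$, equals $0$ on $[0,\theta_1+\ell]$, equals $1$ on
$[\theta_2-\ell,1]$, and is affine in between. By concavity, each of them
belongs to $\mathcal H_\omega$ after multiplication by $\omega(\ell)$.

We show that one of the three cannot be approximated within $\delta$ by a
polynomial of degree at most $T$. The supremum in the theorem is then at least
$\delta\,\omega(|J|)/3$. Taking the supremum over $J$ and using
$\rho(\delta/T)\ge\delta\rho(1/T)$ gives the lower bound. So suppose that
$p_0,p_1,p$ have degree at most $T$ and approximate $h_0,h_1,h$ within
$\delta$.

For a continuous $H\colon[0,1]\to[0,1]$, let $P[H]$ be the Poisson integral, in
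the half-plane $\re\xi>0$, of the boundary function $H\circ\vartheta\circ\Psi$.
Let $r$ be a polynomial of degree at most $d$ with
$\|r\circ\lambda-H\|_\infty\le\eta\le1$. Bernstein's lemma gives
$|r\circ\Psi-P[H]|\le2e+1<7$ on the line $\re\xi=1/d$. By the maximum
principle,
\[
|r(\Psi(\xi))-P[H](\xi)|\le\eta+7d\re\xi\qquad(0\le\re\xi\le1/d).
\]
Apply this to $p$, and to $p^2$ with $\eta=3\delta$ and $d=2T$. For
$0\le\re\xi\le t$ we obtain
\begin{equation}\label{eq:poisson}
|p\circ\Psi-P[h]|\le8\delta,\qquad|p^2\circ\Psi-P[h^2]|\le17\delta .
\end{equation}
The first estimate holds equally for $p_0,h_0$ and for $p_1,h_1$. It also gives
$|p^2\circ\Psi-P[h]^2|\le8\delta(2+8\delta)\le17\delta$. Consequently
\begin{equation}\label{eq:variance}
|\im p|\le8\delta\ \text{ on }\overline{G_t},\qquad
P[h^2]-P[h]^2\le34\delta\ \text{ for }0\le\re\xi\le t .
\end{equation}

\step{5}{The values of $p$ on the crosscuts}
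Let $a=y_+(\ell)-y_-(\ell)$. On the line $\re\xi=t$, the periodized Poisson
kernel is at most $\coth(t/2)/2\pi\le1/(2t)$. Hence $|p_0|\le a/(2t)+8\delta$
on $\partial G_t$, and therefore on $K$. Since
$|p_0(\lambda(0))|\ge1-\delta$, we conclude that $a\ge t$.

The boundary function of $P[h]$ vanishes on the interval
$[y_-(\theta_1+\ell),y_+(\theta_1+\ell)]$. This interval has length at least
$t$ and contains $y_\pm(\theta_1)$. Its Poisson measure at
$\xi=\tau+iy_\pm(\theta_1)$, where $0<\tau\le t$, is thus at least
$\frac1\pi\arctan\frac12>\frac17$. The quantity $P[h^2]-P[h]^2$ is the variance
of the boundary function with respect to Poisson measure. So
\eqref{eq:variance} gives $\frac17P[h](\xi)^2\le34\delta$. By
\eqref{eq:poisson},
\[
|p|\le\sqrt{238\delta}+8\delta<\tfrac14
\quad\text{on }\Gamma_{\theta_1}\cap\overline{G_t}.
\]
The same argument with $p_1$ and $1-h$ gives $|p-1|<\frac14$ on
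$\Gamma_{\theta_2}\cap\overline{G_t}$.

\step{6}{The contradiction}
Let $z_0\in Q_t(J)$ correspond to the centre of the rectangle
$(0,R_t(J))\times(0,1)$, and let $\nu$ be the harmonic measure of $Q_t(J)$ at
$z_0$. Since $R_t(J)\le1$, comparison with the concentric square of side
$R_t(J)$ shows that each crosscut has measure at least $\frac14$. By Step~5,
$|p-p(z_0)|\ge\frac14$ on at least one of them. Hence
\[
\int|p-p(z_0)|^2\,d\nu\ge\tfrac1{64}.
\]
On the other hand, $\int(p-p(z_0))^2\,d\nu=0$ because $p$ is holomorphic.
Taking real parts and using \eqref{eq:variance}, we find
\[
\int|p-p(z_0)|^2\,d\nu=2\int\bigl(\im p-\im p(z_0)\bigr)^2\,d\nu
\le2\int(\im p)^2\,d\nu\le128\delta^2 .
\]
The two estimates are incompatible, and the proof is complete.
\end{proof}

\subsection{Evaluation of $\rho$}

\begin{proposition}\label{prop:rho}
\begin{enumerate}
\item[(a)] We have $\rho(t)=O(t)$ if and only if there is $c>0$ such that
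$|y_+(J)|\ge c|J|$ and $|y_-(J)|\ge c|J|$ for all intervals $J$.
\item[(b)] If $\lambda=-\cos\alpha$ for a homeomorphism
$\alpha\colon[0,1]\to[0,\pi]$, then $R_t(J)=|\alpha(J)|/2t$.
\item[(c)] If $\lambda$ is bi-Lipschitz, then for $t\le1$
\[
\rho(t)\asymp\mu(t):=\sup_{|y-y'|\le t}|\Psi(iy)-\Psi(iy')| .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Lemma~\ref{lem:R}(c) gives
\begin{equation}\label{eq:side}
|J|\le\rho(|y_\pm(J)|).
\end{equation}
By exhaustion this extends to all intervals $J\subset[0,1]$. It proves
necessity.

For sufficiency, let $\Xi$ map $Q_t(J)$ onto its rectangle and put
$W(y)=\int_0^t|(\Xi\circ\Psi)'(\tau+iy)|^2\,d\tau$. For $\theta$ inside $J$, the
image of $\Gamma_\theta\cap G_t$ joins the horizontal sides, so its length is
at least $1$. The Cauchy--Schwarz inequality gives
$1\le2t\,[W(y_+(\theta))+W(y_-(\theta))]$. The images of $d\theta$ under
$y_\pm$ are at most $dy/c$. Integration over $J$ therefore yields
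\[
|J|\le\frac{2t}c\int_{y_+(J)\cup y_-(J)}W\,dy\le\frac{2t}c\,R_t(J).
\]
Hence $\rho(t)\le2t/c$.

(b) The function $-\cos$ maps the interior of the rectangle
$\alpha(J)\times[-t,t]$ conformally onto $Q_t(J)$.

(c) A $y$-interval of length $t\le1$ splits into at most three pieces on which
$\vartheta(\Psi(iy))$ is monotone. So \eqref{eq:side} gives
$\mu(t)\le C\rho(t)$.

For the converse we use a theorem of Rubel, Shields and Taylor \cite{RST}. For
a function holomorphic in the unit disc and continuous on its closure, the
modulus of continuity on the disc is at most an absolute constant times that on
the circle. Apply this to $\psi(1/w)$ minus its principal part at $0$. Since
$\mu(t)\ge ct$ by subadditivity, we obtain
\[
d:=\sup_{y\in\R,\ \tau\le t}|\Psi(\tau+iy)-\Psi(iy)|\le C\mu(t).
\]
The quadrilateral $Q_t(J)$ lies within distance $d$ of $\lambda(J)$, so its
area is at most $C(|J|+d)d$. Every curve joining its crosscuts has length at
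least $c|J|-2d$. The Euclidean metric therefore shows that $R_t(J)>1$ whenever
$|J|\ge C'd$, for a suitable constant $C'$.
\end{proof}

For an injective $C^2$ curve with $\lambda'\ne0$, part (c) gives
$\rho(t)\asymp t$. Indeed, $\psi$ is Lipschitz, as one sees by opening the arc
with an inverse Joukowski map and applying Kellogg's theorem. For two segments
that meet at the angle $\beta\pi$, $0<\beta\le1$, and are traversed at constant
speed, the Schwarz--Christoffel formula gives $\rho(t)\asymp t^\beta$.

\section{Discrete-time single-input systems}\label{sec:disc}

\topic{Starting point: the sufficient conditions}
The following two conditions are necessary for uniform ensemble reachability.
\begin{description}
\item[(N1)] For each $\theta$, the vectors $A(\theta)^jb(\theta)$, $0\le j<n$,
span $\C^n$.
\item[(N2)] $A(\theta)$ and $A(\theta')$ have no common eigenvalue if
$\theta\ne\theta'$.
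\end{description}
They become sufficient when one of the next two is added \cite{DS}.
\begin{description}
\item[(S1)] Only the constant term of $\det(zI-A(\theta))$ depends on $\theta$.
\item[(S2)] All eigenvalues of every $A(\theta)$ are simple.
\end{description}
We treat both cases at once, by assuming (N1) and the following condition.
\begin{description}
\item[(S)] There are monic polynomials $q_k$ of degree $n_k\ge1$ and continuous
injective functions $a_k\colon[0,1]\to\C$, $1\le k\le r$, such that
\[
\det(zI-A(\theta))=\prod_{k=1}^r\bigl(q_k(z)-a_k(\theta)\bigr)
\]
and the sets $Z_k=q_k^{-1}(a_k([0,1]))$ are pairwise disjoint.
\end{description}
Conditions (N2) and (S1) give (S) with $r=1$. Conditions (N2) and (S2) give (S)
with $r=n$ and $q_k(z)=z$, the $a_k$ being the continuous eigenvalue branches.
We call the $a_k$ the \emph{spectral arcs} and put
\[
\rho(t)=\max_k\rho_{a_k}(t).
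\]
This function has all the properties in Lemma~\ref{lem:R}(d). The algebraic
reduction and the gluing below follow \cite{DS,S}. What has to be checked is
that they change the degree only by a constant factor.

\subsection{Construction of the inputs}

\step{1}{Modal coordinates}
Each $Z_k$ is a polynomial preimage of an arc, so it is polynomially convex.
Hence the disjoint union $Z=\bigcup_kZ_k$ has connected complement. Choose
disjoint open neighbourhoods $U_k$ of the $Z_k$. By Hilbert's lemniscate
theorem \cite[Theorem~5.5.8]{Ra}, there is a compact neighbourhood
$L\subset\bigcup_kU_k$ of $Z$ with connected complement.

Let $\Pi_k(\theta)$ be the spectral projection of $A(\theta)$ for the
eigenvalues in $Z_k$. It is the integral of the resolvent over a fixed cycle in
$L\setminus Z$, so $\|\Pi_k\|_\omega<\infty$. On the range of $\Pi_k$, the
matrix $A$ has characteristic polynomial $q_k-a_k$. By (N1), $\Pi_kb$ is a
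cyclic vector there. Thus
\begin{equation}\label{eq:CH}
q_k(A)\Pi_k=a_k\Pi_k,
\end{equation}
and the vectors $A^j\Pi_kb$, for $0\le j<n_k$ and $1\le k\le r$, are the
columns of an invertible matrix $V(\theta)$. Both $\|V\|_\omega$ and
$\|V^{-1}\|_\omega$ are finite. A target with $\|f\|_\omega\le1$ can therefore
be written as
\[
f=\sum_{k,j}h_{kj}\,A^j\Pi_kb,\qquad\|h_{kj}\|_\omega\le C .
\]

\step{2}{Approximation on each arc}
Let $N\in\N$. Theorem~\ref{thm:walsh} gives polynomials $p_{kj}$ of degree less
than $N$ with $\|p_{kj}\circ a_k-h_{kj}\|_\infty\le C\omega(\rho(1/N))$. Put
\[
P_k(z)=\sum_{j<n_k}z^j\,p_{kj}(q_k(z)).
\]
Then $\deg P_k<nN$, and \eqref{eq:CH} gives
\[
\Bigl\|\sum_kP_k(A)\Pi_kb-f\Bigr\|_\infty\le C\omega(\rho(1/N)).
\]
The $p_{kj}$ are bounded on their arcs uniformly in $N$. By Bernstein's lemma,
$|P_k|\le C^N$ on any fixed disc. In particular $\|P_k(A)\|_\infty\le C^N$.

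\step{3}{Gluing}
The indicator function of $U_k$ is holomorphic near $L$. By the
Bernstein--Walsh theorem \cite[Theorem~6.3.1]{Ra}, there are polynomials
$e_{k,m}$ of degree at most $m$ that approximate it on $L$ within $Ce^{-cm}$.
The Cauchy integral formula gives $\|e_{k,m}(A)-\Pi_k\|_\infty\le Ce^{-cm}$.
Let $m$ be a sufficiently large fixed multiple of $N$, and put
\begin{equation}\label{eq:p}
p=\sum_{k=1}^re_{k,m}P_k .
\end{equation}
Then $\deg p<C_1N$ for a fixed integer $C_1$, and
\[
\|p(A)b-f\|_\infty\le C\omega(\rho(1/N))+Ce^{-N}\le C\omega(\rho(1/N)).
\]
The last inequality uses
\begin{equation}\label{eq:floor}
\omega(\rho(1/N))\ge\omega(1)/(10N),
\end{equation}
which follows from Lemma~\ref{lem:R}(d).

Given $T\ge C_1$, take $N=\lfloor T/C_1\rfloor$ and read off the input from
\eqref{eq:poly}. We have $\rho(1/N)\le2C_1\rho(1/T)$, so the error is at most
$C\omega(\rho(1/T))$. For $T<C_1$ the zero input is sufficient. Bernstein's
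lemma also gives $|p|\le C^T$ on any fixed disc, and hence $|u_t|\le C^T$.

\subsection{Optimality}

Let $p$ be any polynomial of degree less than $T$. For each $k$, repeated
division by $q_k$ gives $p(z)=\sum_{j<n_k}z^jp_{kj}(q_k(z))$ with
$\deg p_{kj}<T$. By \eqref{eq:CH}, the entries of $V^{-1}p(A)b$ are the
functions $p_{kj}\circ a_k$. For $h\in\mathcal H_\omega$, the target
$f=h\,\Pi_kb$ satisfies $\|f\|_\omega\le C$ and
\[
\|p_{k0}\circ a_k-h\|_\infty\le C\|p(A)b-f\|_\infty .
\]
The lower bound of Theorem~\ref{thm:walsh} now gives
$E_T\ge c\,\omega(\rho_{a_k}(1/T))$ for each $k$. We have proved the main
result.

\begin{theorem}\label{thm:disc}
Let $(A,b)$ satisfy (N1) and (S), as it does under (N1), (N2) and either (S1)
or (S2). Let $\omega$ be a modulus of continuity for which $\|A\|_\omega$ and
$\|b\|_\omega$ are finite. Then there are $c,C>0$ such that
\[
c\,\omega\bigl(\rho(1/T)\bigr)\le E_T\le C\,\omega\bigl(\rho(1/T)\bigr)
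\qquad\text{for all }T\in\N .
\]
The inputs given by \eqref{eq:p} attain the upper bound. They depend linearly
on finitely many values of the target, and satisfy $|u_t|\le C^T$ when
$\|f\|_\omega\le1$.
\end{theorem}

To express the theorem in terms of time, put for $0<\e<1$
\[
T_*(\e)=\sup\{1/t:\ R_t(J)\le1\text{ for some spectral arc and some }
J\subset(0,1)\text{ with }|J|=\e\}.
\]
By Lemma~\ref{lem:R}, this number is positive and finite. The same lemma shows
that $T>T_*(\e)$ implies $\rho(1/T)\le\e$, and that $T<T_*(\e)$ implies
$\rho(1/T)\ge\e$. Together with Proposition~\ref{prop:rho}(a), this gives the
following.

\begin{corollary}\label{cor:time}
Assume the hypotheses of Theorem~\ref{thm:disc}.
\begin{enumerate}
\item[(a)] If $T>T_*(\e)$, then $E_T\le C\omega(\e)$. If $T<T_*(\e)$, then
$E_T\ge c\,\omega(\e)$.
\item[(b)] Let $\omega(x)=x$. Then $E_T\ge c/T$. Moreover, $E_T=O(1/T)$ if and
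only if there is $c'>0$ such that both sides of every subarc $a_k(J)$ have
harmonic measure at least $c'|J|$, measured at infinity in the complement of
$a_k([0,1])$.
\end{enumerate}
\end{corollary}

For example, take Lipschitz data and targets. If all spectral arcs are regular
$C^2$ curves, the least number of steps that guarantees accuracy $\e$ is of
order $\e^{-1}$. If one of them is replaced by two segments meeting at the
angle $\beta\pi$, $0<\beta\le1$, and traversed at constant speed, it is of
order $\e^{-1/\beta}$.

\section{Continuous-time single-input systems}\label{sec:cont}

We keep the hypotheses of Theorem~\ref{thm:disc} and consider \eqref{eq:cont}
on a fixed interval $[0,T_0]$. Constants may now depend on $T_0$. An
\emph{$N$-step input} takes a constant value $u_l$ on each interval
$[l\tau,(l+1)\tau)$, where $\tau=T_0/N$ and $0\le l<N$. Put
$R=1+\|A\|_\infty$, and let $N$ be so large that $\tau\le1/(16R)$.

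\step{1}{Step inputs as polynomials}
Put $w(z)=(e^{\tau z}-1)/\tau$ and $W=w(A)$, so that $\|W\|_\infty\le2R$. The
inverse function $z(w)=\tau^{-1}\log(1+\tau w)$ is holomorphic on $|w|\le8R$.
There it satisfies $\frac12\le|z(w)/w|\le\frac32$, and $z(W)=A$. With
$D(w)=w/z(w)$, integration of \eqref{eq:cont} gives
\begin{equation}\label{eq:steps}
\varphi(T_0,u)=Q(W)D(W)b,\qquad Q(w)=\tau\sum_{l<N}u_l(1+\tau w)^{N-1-l}.
\end{equation}
Every polynomial $Q$ of degree less than $N$ arises from exactly one $N$-step
input. Cauchy's estimates give $\|D(W)\|_\infty\le C$.

\step{2}{Construction of the input}
Let $\|f\|_\omega\le1$, and let $p$ be the polynomial \eqref{eq:p} for
$T=\lfloor c_1N\rfloor$. Since $|p|\le C^T$ on $|z|\le12R$, we can fix $c_1>0$
so small that $H(w)=p(z(w))/D(w)$ satisfies $|H|\le C(3/2)^N$ on $|w|\le8R$.
Let $Q$ consist of the terms of degree less than $m=\lfloor N/2\rfloor$ in the
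Taylor series of $H$. Then
\[
\|Q(W)D(W)b-p(A)b\|_\infty\le C(3/2)^N4^{-m}\le C(3/4)^N .
\]
By Theorem~\ref{thm:disc} and \eqref{eq:floor}, the corresponding input has
error at most $C\omega(\rho(1/N))$. The numbers $\tau u_l$ are the coefficients
of the polynomial $\zeta\mapsto Q((\zeta-1)/\tau)$. Hence
$|u_l|\le C(3/2)^N(2/\tau)^m$, which is at most $N^N$ for large $N$.

\step{3}{Comparison with discrete time}
Every input gives $\varphi(T_0,u)=G(A)b$ with the entire function
\[
G(z)=\int_0^{T_0}e^{(T_0-s)z}u(s)\,ds .
\]
We show that, in the two cases below and for large $N$, $G(A)$ lies within
$2^{-N}$ of a polynomial in $A$ of degree less than $C_2N$. Here $C_2\ge2$ is a
fixed integer.

Suppose first that $\|u\|_{L^1}\le T_0N^N$. Truncating the Taylor series of $G$
before the term of degree $2N$ leaves an error of at most
$T_0N^Ne^{T_0R}(T_0R)^{2N}/(2N)!$. This is less than $2^{-N}$ for large $N$.

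Suppose next that $u$ is an $N$-step input, of any size, with
$\|G(A)b\|_\infty\le2$. Since $G(A)A^jb=A^jG(A)b$, condition (N1) gives
$\|G(A)\|_\infty\le C$. Hence $|G|\le C$ on $Z$. We have
$G(z)=Q(w(z))\,w(z)/z$ with $Q$ as in \eqref{eq:steps}, and
$|w'-1|\le\frac12$ on $|z|\le2R$. Therefore $|Q|\le C$ on $w(Z)$, and the
logarithmic capacities satisfy $\capa w(Z)\ge\frac12\capa Z$. The capacity of
$Z$ is positive, because $q_1$ maps $Z_1$ onto an arc. Bernstein's lemma now
gives $|Q|\le C(16R/\capa Z)^N$ on $|w|\le4R$. Thus $|G|\le C^N$ on
$|z|\le2R$, and a Taylor polynomial of degree less than $C_2N$ has the required
accuracy.

Finally, use Theorem~\ref{thm:disc} and Lemma~\ref{lem:R}(d) to choose a target
with $\|f\|_\omega\le1$ whose discrete-time error at time $C_2N$ is at least
$c\,\omega(\rho(1/N))$. In both cases above, the input misses $f$ by at least
this amount minus $C2^{-N}$. An input with $\|G(A)b\|_\infty>2$ misses $f$ by
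more than $1$. In view of \eqref{eq:floor}, we have proved the following.

\begin{theorem}\label{thm:cont}
Assume the hypotheses of Theorem~\ref{thm:disc} and fix $T_0>0$. There are
$c,C,N_0>0$ such that the following holds for \eqref{eq:cont} and all integers
$N\ge N_0$.
\begin{enumerate}
\item[(a)] For every target with $\|f\|_\omega\le1$ there is an $N$-step input,
linear in $f$, with $\|u\|_\infty\le N^N$ and
$\|\varphi(T_0,u)-f\|_\infty\le C\omega(\rho(1/N))$.
\item[(b)] There is a target with $\|f\|_\omega\le1$ such that
$\|\varphi(T_0,u)-f\|_\infty\ge c\,\omega(\rho(1/N))$ for every $N$-step input,
and also for every input with $\|u\|_{L^1}\le T_0N^N$.
\end{enumerate}
\end{theorem}

In particular, under a large amplitude bound $|u|\le U$, the optimal worst-case
error is of order $\omega(\rho(\log\log U/\log U))$.

\section{Comments}\label{sec:comments}

\topic{What the construction requires}
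For each spectral arc, the method uses the exterior conformal map and the
Riemann maps of two level domains. The target enters only through the samples
in \eqref{eq:formula}. The series in the proof of Theorem~\ref{thm:runge}
converges with ratio at most $\frac12$ for every arc. We have not optimized the
constants or studied the numerical computation of the conformal maps.

\topic{Regularity of the coefficients}
The finiteness of $\|A\|_\omega$ and $\|b\|_\omega$ is used only to compare
$\|f\|_\omega$ with $\|V^{-1}f\|_\omega$. If the class of targets is defined by
$\|V^{-1}f\|_\omega\le1$, then Theorems~\ref{thm:disc} and~\ref{thm:cont} hold
for every continuous pair that satisfies (N1) and (S), and for every $\omega$.

\topic{Other collisions and several inputs}
Condition (S) allows eigenvalues to collide only as roots of one equation
$q_k(z)=a_k(\theta)$. At other collisions the error involves divided
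differences of $p$ that \eqref{eq:CH} does not eliminate, and our upper bound
does not apply. Systems with several inputs are not covered either. For them
the individual input polynomials may be large on the spectrum and cancel one
another, whereas the lower bound of Theorem~\ref{thm:walsh} uses that the
approximating polynomial is bounded there.

\end{document}
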